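\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\NDDE}{\textup{NDDE}_{\tau,\textup{N},K}}

\title{\textbf{An Elementary Proof that Non-Augmented Neural DDEs \\
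with Small Memory Capacity Cannot \\ Approximate Local Extreme Points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Delay Differential Equations (Neural DDEs) are continuous-time networks whose dynamics may depend on earlier states. Kuehn and Kuntz measure this dependence by the memory capacity $K\tau$, where $K$ is the Lipschitz constant of the vector field and $\tau$ is the delay. Their main theorem states that non-augmented neural DDEs with bounded parameters and sufficiently small memory capacity cannot approximate a map with a non-degenerate local extreme point. The known proof rests on exponential attraction towards an inertial manifold. In this work, we give a proof of about one page, whose only tools beyond calculus are Gr\"onwall's inequality and the Picard--Lindel\"of theorem. If $K\tau e<1$, then on every compact set of inputs a neural DDE is \emph{equal} to a neural ODE of the same dimension, so there are no error terms to control. The argument also strengthens the theorem: all bounds on the weights and biases can be dropped, and the threshold for $K\tau$, which previously depended on the target, the accuracy, and the parameter bounds, becomes the absolute constant $1/e$.
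\end{abstract}

\section{Introduction}

A family of neural networks has the universal approximation property if it can approximate every function of a given class uniformly on compact sets. For narrow networks, this property often fails for a topological reason. If no hidden layer is wider than the input, the architecture is called non-augmented, and for many such architectures a level set of the output cannot enclose a local extreme point. Arguments of this type are due to Hanin and Sellke~\cite{Hanin} and Johnson~\cite{Johnson} for multilayer perceptrons. For neural ordinary differential equations (neural ODEs)~\cite{Chen}, the obstruction comes from the invertibility of the flow, see Dupont, Doucet, and Teh~\cite{Dupont} and Kuehn and Kuntz~\cite{KKMorse}. Residual networks are treated in~\cite{KKW}.

Memory can remove the obstruction. Zhu, Guo, and Lin~\cite{Zhu} introduced neural delay differential equations (neural DDEs) and observed that they are universal if the delay $\tau$ equals the final time $T$. Kuehn and Kuntz~\cite{KK} derived neural DDEs as infinite-depth limits of densely connected residual networks and asked how much memory is needed; see also the survey~\cite{Survey}. They showed that a large memory capacity $K\tau$ allows the exact representation of Lipschitz maps. Their main result~\cite[Theorem~5.4]{KK} goes in the opposite direction: under bounds on the parameters, a non-augmented neural DDE with small $K\tau$ cannot approximate a non-degenerate local extreme point.

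To our knowledge, the proof in~\cite{KK} is the only one available. It builds on Ryabov's special solutions of DDEs with small delay~\cite{Chicone,Driver,Jarnik}, which solve an ODE and attract all other solutions at an exponential rate. The attraction estimate has to be made uniform over all admissible networks, using constants taken from a proof in~\cite{Jarnik}. The time interval is then split into a transient phase and an attracted phase, and three error terms are balanced against the distance between two level sets. This takes seven lemmas and a final argument in seven steps.

In this work, we show that no approximation is needed. A neural DDE only uses constant initial functions, and for $K\tau e<1$ the solutions with such initial data already solve a common Lipschitz ODE. Therefore, the classical obstruction for neural ODEs applies as it stands.

In Section~\ref{sec:model}, we fix the architecture, and in Section~\ref{sec:overview}, we state the theorem of Kuehn and Kuntz together with a stronger version. Section~\ref{sec:delay} contains the only estimate on DDEs that we need and the construction of the ODE. In Section~\ref{sec:proof}, we complete the proof and show by an example that the constant $1/e$ cannot be increased. No result of~\cite{KK} or of the theory of special solutions is used.

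The individual devices in our proof are classical. Exponential weights and the condition $K\tau e<1$ appear in the work of Ryabov and Driver~\cite{Driver} and in the exponential ordering of Smith and Thieme~\cite{Smith}. Examining the equation at a time where a weighted norm is maximal is an argument of Razumikhin type (cf.~\cite{Hale}), and the vector field of the ODE is defined by McShane's extension formula~\cite{McShane}. Our contribution is to apply these devices directly to the solutions with constant initial data.

\section{Neural DDE Architectures}
\label{sec:model}

In this section, we recall the model of~\cite{KK}. Fix $T>0$ and $\tau\geq0$. We write $\norm{\cdot}_\infty$ for the max-norm of a vector and for the induced norms on matrices and on $\cC\coloneqq C^0([-\tau,0],\R^m)$, and we set $\norm{\psi}_{\infty,\cK}\coloneqq\sup_{x\in\cK}\norm{\psi(x)}_\infty$. With $y_t(s)\coloneqq y(t+s)$ for $s\in[-\tau,0]$, consider for $a\in\R^m$ the problem
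\begin{equation}\label{eq:dde}
\begin{aligned}
\dot y(t)&=F(t,y_t) \qquad &&\text{for } t\in[0,T],\\
y(t)&=a &&\text{for } t\in[-\tau,0].
\end{aligned}
\end{equation}

\begin{assumption}[Lipschitz Vector Field]\label{ass:F}
The map $F:[0,T]\times\cC\to\R^m$ is continuous, and for a constant $K>0$ it satisfies
\begin{equation*}
\norm{F(t,\varphi)-F(t,\psi)}_\infty\leq K\norm{\varphi-\psi}_\infty
\qquad\text{for all } t\in[0,T],\ \varphi,\psi\in\cC.
\end{equation*}
\end{assumption}

Under this assumption, the problem~\eqref{eq:dde} is well posed~\cite{Hale}. We denote its unique solution by $y^a$. It is continuous on $[-\tau,T]$ and continuously differentiable on $[0,T]$, where derivatives at $0$ and $T$ are one-sided.

\begin{definition}[Non-Augmented Neural DDE]\label{def:ndde}
Let $\cX\subset\R^n$ be open and non-empty. Given $F$ as in Assumption~\ref{ass:F} and affine linear maps $\lambda:\R^n\to\R^m$, $\lambda(x)=Wx+b$, and $\tilde\lambda:\R^m\to\R^q$, $\tilde\lambda(y)=\widetilde Wy+\tilde b$, the associated neural DDE is
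\begin{equation*}
\Phi:\cX\to\R^q,\qquad \Phi(x)\coloneqq\tilde\lambda\big(y^{\lambda(x)}(T)\big).
\end{equation*}
We write $\NDDE(\cX,\R^q)$ for the set of all such maps with $m\leq n$.
\end{definition}

In~\cite{KK}, the classes carry an additional index $k\geq0$. For $k\geq1$, it requires $F$ and its first $k$ derivatives in the second variable to be continuous and bounded. For $k=0$, the continuity of $F$ is a hypothesis of their main theorem. Thus, for every $k$, all networks considered in that theorem belong to the class of Definition~\ref{def:ndde}. The same is true for their parameterized networks, for which $F(t,\varphi)=f_{\textup{DDE}}(\varphi,\theta(t))$.

\section{Overview and Results}
\label{sec:overview}

In this section, we first state the theorem to be proven and then the stronger statement from which we derive it. The size of an extreme point is measured as follows.

\begin{definition}[Radius of Definition~\cite{KK}]\label{def:radius}
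A non-degenerate local extreme point $p$ of $\psi\in C^3(\cX,\R)$ has radius of definition $r_0>0$ if there are an open set $\cU\subset\R^n$ containing $\{\xi:\norm{\xi}_2\leq r_0\}$ and a $C^1$-diffeomorphism $\mu:\cU\to\mu(\cU)\subset\cX$ with $\mu(0)=p$ and
\begin{equation}\label{eq:morse}
\psi(\mu(\xi))=\psi(p)\pm\norm{\xi}_2^2\qquad\text{for all }\xi\in\cU.
\end{equation}
The sign is $+$ for a minimum and $-$ for a maximum.
\end{definition}

\begin{theorem}[{No Approximation of Local Extreme Points, Kuehn and Kuntz \cite[Theorem~5.4]{KK}}]\label{th:main}
Suppose that a component $\Psi_i\in C^3(\cX,\R)$ of $\Psi:\cX\to\R^q$ has a non-degenerate local extreme point $p$, with $r_0$ and $\mu$ as in Definition~\ref{def:radius}, and put $\cK\coloneqq\mu(\{\xi:\norm{\xi}_2\leq r_0\})$. Let $0<2\eps<r_0^2$, $w,\tilde w,\sigma_0>0$, and $A,b_\infty\geq0$.

Then there is a continuous function $\tau_0:(0,\infty)\to(0,T]$ with $K\tau_0(K)e<1$ for all $K>0$, such that $\norm{\Phi-\Psi}_{\infty,\cK}\geq\eps$ whenever $K>0$, $0\leq\tau<\tau_0(K)$, and $\Phi\in\NDDE(\cX,\R^q)$ satisfies
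\begin{itemize}
\item $\norm{F(t,0)}_\infty\leq A$ for all $t\in[0,T]$,
\item $\norm{W}_\infty\leq w$, $\norm{\widetilde W}_\infty\leq\tilde w$, $\norm{b}_\infty\leq b_\infty$, and the smallest singular value of $W$ is at least $\sigma_0$.
\end{itemize}
\end{theorem}

We obtain Theorem~\ref{th:main} with $\tau_0(K)=\min\{T,\frac1{3K}\}$ from the following result, which involves neither the listed bounds nor any regularity of the target.

\begin{theorem}[Minimum Principle for Non-Augmented Neural DDEs]\label{th:minimum}
Let $K\tau e<1$ and $\Phi\in\NDDE(\cX,\R^q)$. For every compact set $\cK\subset\cX$, every $p\in\cK$, and every $i\in\{1,\ldots,q\}$, there exists $x^\ast\in\partial\cK$ with $\Phi_i(x^\ast)\leq\Phi_i(p)$. Consequently, every map $\Psi:\cK\to\R^q$ satisfies
\begin{equation}\label{eq:error}
\norm{\Phi-\Psi}_{\infty,\cK}\geq\frac12\Big(\inf_{x\in\partial\cK}\Psi_i(x)-\Psi_i(p)\Big).
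\end{equation}
\end{theorem}

The consequence for Lipschitz targets in~\cite[Theorem~3.9 and Corollary~5.5]{KK} improves in the same way.

\begin{corollary}[No Universal Approximation of Lipschitz Maps]\label{cor:lipschitz}
For every $K_\Psi>0$, there are a $K_\Psi$-Lipschitz map $\Psi:\R^n\to\R^q$, which is smooth and bounded with all its derivatives, a compact set $\cK\subset\cX$, and $\eps>0$, such that $\norm{\Phi-\Psi}_{\infty,\cK}\geq\eps$ whenever $K\tau e<1$ and $\Phi\in\NDDE(\cX,\R^q)$.
\end{corollary}

All three statements are proven in Section~\ref{sec:mainproof}.

\section{DDEs with Small Delay and Constant Initial Data}
\label{sec:delay}

In this section, we reduce the DDE~\eqref{eq:dde} to an ODE. In Section~\ref{sec:estimate}, we show that among the solutions $y^a$, the velocity is a Lipschitz function of the current position. In Section~\ref{sec:ode}, we extend this function to a vector field on $\R^m$.

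\subsection{Dependence on the Current State}
\label{sec:estimate}

\begin{lemma}[Lipschitz Estimate without Delay]\label{lem:key}
Let Assumption~\ref{ass:F} hold with $K\tau e<1$, and set $\gamma\coloneqq Ke$. Then
\begin{equation}\label{eq:key}
\norm{\dot y^a(t)-\dot y^{a'}(t)}_\infty\leq\gamma\,\norm{y^a(t)-y^{a'}(t)}_\infty
\qquad\text{for all } a,a'\in\R^m,\ t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Fix $t\in[0,T]$ and $a\neq a'$, and define
\begin{equation*}
\Delta\coloneqq y^a-y^{a'},\qquad g(s)\coloneqq e^{\gamma s}\norm{\Delta(s)}_\infty\quad\text{for } s\in[-\tau,t].
\end{equation*}
Since $\Delta$ is constant on $[-\tau,0]$, the function $g$ increases there. Hence, it attains its maximum over $[-\tau,t]$ at some $t^\ast\in[0,t]$, and $g(t^\ast)\geq g(0)>0$. By maximality, $\norm{\Delta(s)}_\infty\leq e^{\gamma\tau}\norm{\Delta(t^\ast)}_\infty$ for all $s\in[t^\ast-\tau,t^\ast]$. Assumption~\ref{ass:F} and $\gamma\tau<1$ therefore give
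\begin{equation}\label{eq:strict}
\norm{\dot\Delta(t^\ast)}_\infty\leq Ke^{\gamma\tau}\norm{\Delta(t^\ast)}_\infty<\gamma\norm{\Delta(t^\ast)}_\infty.
\end{equation}
If $t^\ast<t$, then for $h\downarrow0$ we have
\begin{align*}
g(t^\ast+h)&\geq e^{\gamma t^\ast}(1+\gamma h)\big(\norm{\Delta(t^\ast)}_\infty-h\norm{\dot\Delta(t^\ast)}_\infty+o(h)\big)\\
&=g(t^\ast)+he^{\gamma t^\ast}\big(\gamma\norm{\Delta(t^\ast)}_\infty-\norm{\dot\Delta(t^\ast)}_\infty\big)+o(h).
\end{align*}
By~\eqref{eq:strict}, this exceeds the maximum $g(t^\ast)$ for small $h$, which is impossible. Thus, $t^\ast=t$, and \eqref{eq:strict} yields the claim.
\end{proof}

\subsection{Exact Representation by an ODE}
\label{sec:ode}

\begin{proposition}[ODE for Solutions with Constant Initial Data]\label{prop:ode}
Let Assumption~\ref{ass:F} hold with $K\tau e<1$, and let $\cA\subset\R^m$ be compact and non-empty. Then there is a continuous map $f:[0,T]\times\R^m\to\R^m$, with global Lipschitz constant $\gamma=Ke$ in the second variable, such that
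\begin{equation}\label{eq:ode}
\dot y^a(t)=f(t,y^a(t))\qquad\text{for all } a\in\cA,\ t\in[0,T].
\end{equation}
In particular, there is a homeomorphism $H:\R^m\to\R^m$ with $y^a(T)=H(a)$ for all $a\in\cA$.
\end{proposition}

\begin{proof}
By~\eqref{eq:key} and Gr\"onwall's inequality, $a\mapsto y^a(t)$ has Lipschitz constant $e^{\gamma T}$ for every $t\in[0,T]$. By~\eqref{eq:key} again, $a\mapsto\dot y^a(t)$ has Lipschitz constant $\gamma e^{\gamma T}$. Both $y^a(t)$ and $\dot y^a(t)$ are continuous in $t$, hence jointly continuous in $(t,a)$. For $j=1,\ldots,m$, define
\begin{equation}\label{eq:mcshane}
f_j(t,z)\coloneqq\min_{a'\in\cA}\Big([\dot y^{a'}(t)]_j+\gamma\,\norm{z-y^{a'}(t)}_\infty\Big),
\end{equation}
where $[\,\cdot\,]_j$ denotes the $j$-th component. The expression in brackets is continuous in $(t,z,a')$ and $\gamma$-Lipschitz in $z$. As $\cA$ is compact, $f_j$ is continuous and $\gamma$-Lipschitz in $z$, and so is $f=(f_1,\ldots,f_m)$ with respect to the max-norm. For $z=y^a(t)$ with $a\in\cA$, the expression in brackets is at least $[\dot y^a(t)]_j$ by~\eqref{eq:key}, with equality for $a'=a$. This proves~\eqref{eq:ode}.

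By the Picard--Lindel\"of theorem and Gr\"onwall's inequality (cf.~\cite{Hartman}), the ODE $\dot z=f(t,z)$ has a unique solution on $[0,T]$ for each value prescribed at $t=0$ or at $t=T$, and the solution depends continuously on that value. Its time-$T$ map $H$ is therefore a homeomorphism of $\R^m$, and $H(a)=y^a(T)$ for $a\in\cA$ by~\eqref{eq:ode}.
\end{proof}

\begin{remark}[Relation to Special Solutions]
The special solutions used in~\cite{KK} also solve an ODE with Lipschitz constant at most $Ke$, see~\cite{Chicone} and~\cite[Theorem~4.11]{KK}. In general, the solutions $y^a$ do not solve that ODE but only approach its solutions, which is the source of the error terms in~\cite{KK}. The vector field~\eqref{eq:mcshane} is a different one: it is built from the solutions $y^a$ themselves and absorbs their transient behavior in its dependence on time.
\end{remark}

\section{Approximation of Local Extreme Points}
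\label{sec:proof}

In this section, we deduce the results of Section~\ref{sec:overview} from Proposition~\ref{prop:ode}. Afterward, we discuss the constant $1/e$ in Section~\ref{sec:sharp}, which is not needed for the proofs.

\subsection{Proof of the Main Result}
\label{sec:mainproof}

\begin{proof}[Proof of Theorem~\ref{th:minimum}]
If $Wv=0$ for some $v\neq0$, then the line $p+\R v$ meets the boundary of the compact set $\cK$ in a point $x^\ast$, and $\Phi(x^\ast)=\Phi(p)$. If the $i$-th row of $\widetilde W$ vanishes, then $\Phi_i$ is constant and any $x^\ast\in\partial\cK$ will do.

In the remaining case, $W$ is injective and $m\leq n$, so $m=n$ and $\lambda$ is a homeomorphism. Moreover, the non-constant affine linear function $\tilde\lambda_i:\R^m\to\R$ is an open map. Proposition~\ref{prop:ode} with $\cA=\lambda(\cK)$ gives
\begin{equation*}
\Phi_i=\tilde\lambda_i\circ H\circ\lambda\qquad\text{on }\cK.
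\end{equation*}
Hence, $\Phi_i$ is continuous on $\cK$ and maps the interior of $\cK$ onto an open subset of $\R$, which has no smallest element. The minimum of $\Phi_i$ over $\cK$ is thus attained at a point $x^\ast\in\partial\cK$.

In all cases, $\Phi_i(x^\ast)\leq\Phi_i(p)$, and \eqref{eq:error} follows from
\begin{equation*}
\Psi_i(x^\ast)-\Psi_i(p)\leq\big(\Psi_i(x^\ast)-\Phi_i(x^\ast)\big)+\big(\Phi_i(p)-\Psi_i(p)\big)\leq2\norm{\Phi-\Psi}_{\infty,\cK}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $\tau_0(K)\coloneqq\min\{T,\frac1{3K}\}$ is continuous, takes values in $(0,T]$, and satisfies $K\tau_0(K)e\leq e/3<1$. Let $0\leq\tau<\tau_0(K)$ and $\Phi\in\NDDE(\cX,\R^q)$. After replacing $\Psi$ and $\tilde\lambda$ by their negatives if necessary, we may assume that $p$ is a minimum. The diffeomorphism $\mu$ maps the open ball $\{\norm{\xi}_2<r_0\}$ into the interior of $\cK$, so $\partial\cK\subset\mu(\{\norm{\xi}_2=r_0\})$. By~\eqref{eq:morse}, $\Psi_i=\Psi_i(p)+r_0^2$ on $\partial\cK$, and \eqref{eq:error} gives $\norm{\Phi-\Psi}_{\infty,\cK}\geq r_0^2/2>\eps$.
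\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lipschitz}]
Let $\cK\subset\cX$ be a closed Euclidean ball with center $p$ and radius $r>0$. Put $\Psi_1(x)\coloneqq-c\exp(-\norm{x-p}_2^2)$ and let the other components vanish. Then $\Psi$ is bounded with all its derivatives, and it is $K_\Psi$-Lipschitz for a suitable $c>0$. By~\eqref{eq:error}, the claim holds with $\eps=c(1-e^{-r^2})/2$.
\end{proof}

\subsection{Optimality of the Threshold}
\label{sec:sharp}

Theorem~\ref{th:minimum} holds for every final time $T$. The following example shows that this fails as soon as $K\tau e>1$. It uses the classical fact that for $K_0\tau e>1$, every solution of $\dot u(t)=-K_0u(t-\tau)$ has arbitrarily large zeros~\cite{Ladas}. As in~\cite{Zhu} and~\cite[Theorem~3.14]{KK}, the input is read off from the delayed state during the time interval $[0,\tau]$.

\begin{example}[Embedding above the Threshold]\label{ex:sharp}
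\normalfont
Let $K\tau e>1$ and choose $K_0$ with $1/e<K_0\tau<\min\{1,K\tau\}$. With $\chi(t)\coloneqq\max\{\tau-t,0\}$, let $u$ and $v$ solve
\begin{equation*}
\dot u(t)=-K_0u(t-\tau),\qquad \dot v(t)=-K_0v(t-\tau)+\chi(t)\qquad\text{for } t\geq0,
\end{equation*}
where $u=1$ and $v=0$ on $[-\tau,0]$. Let $T$ be the first zero of $u$. Then $T>\tau$, because $u(t)=1-K_0t$ on $[0,\tau]$. The fundamental solution of the homogeneous equation equals $u(t-\tau)$ for $t\geq0$, so variation of constants gives
\begin{equation*}
v(T)=\int_0^\tau u(T-\tau-s)\chi(s)\,\dd s>0.
\end{equation*}
Now let $\Psi:\R^n\to\R^n$ be any $K_\Psi$-Lipschitz map, and choose $\eta>0$ with $K_0+\eta\tau K_\Psi\leq K$. The vector field
\begin{equation*}
F(t,\varphi)\coloneqq-K_0\varphi(-\tau)+\eta\chi(t)\Psi(\varphi(-\tau))
\end{equation*}
satisfies Assumption~\ref{ass:F} with $m=n$. Since $y^a(t-\tau)=a$ whenever $\chi(t)\neq0$, the solutions are $y^a(t)=u(t)a+\eta v(t)\Psi(a)$, and $y^a(T)=\eta v(T)\Psi(a)$. The layers $\lambda(x)=x$ and $\tilde\lambda(y)=y/(\eta v(T))$ give $\Phi=\Psi$. For this final time, every Lipschitz map $\R^n\to\R^n$ thus belongs to $\NDDE(\R^n,\R^n)$. The output weights may be large, so the example concerns Theorem~\ref{th:minimum} and not the bounded classes of Theorem~\ref{th:main}.
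\end{example}

\section{Conclusion and Outlook}

In this work, we derived the main theorem of~\cite{KK} from a single estimate for pairs of solutions with constant initial data. For $K\tau e<1$, this estimate turns the DDE into an ODE, and the obstruction to approximation is then inherited from the invertibility of the flow. Because the reduction is exact, the threshold is independent of the target, the accuracy, and the weights.

Proposition~\ref{prop:ode} does not require $m\leq n$. Hence, for $K\tau e<1$, any obstruction to approximation on compact sets by neural ODEs with Lipschitz vector fields in dimension $m$ also applies to neural DDEs in dimension $m$. This may be useful in the range $\max\{n,q\}<m<n+q$, which is left open in~\cite{KK} for small memory capacity. We have not determined the exact position of the transition when both the final time and the bounds on the weights are prescribed.

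\begin{thebibliography}{99}

\bibitem{Survey}
D.~Chemnitz, M.~Engel, C.~Kuehn, and S.-V. Kuntz.
A dynamical systems perspective on the analysis of neural networks.
arXiv:2507.05164, 2025.

\bibitem{Chen}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud.
Neural ordinary differential equations.
\emph{Advances in Neural Information Processing Systems}, 31, 2018.

\bibitem{Chicone}
C.~Chicone.
Inertial and slow manifolds for delay equations with small delays.
\emph{Journal of Differential Equations}, 190:364--406, 2003.

\bibitem{Driver}
R.~D. Driver.
On Ryabov's asymptotic characterization of the solutions of quasi-linear differential equations with small delays.
\emph{SIAM Review}, 10:329--341, 1968.

\bibitem{Dupont}
E.~Dupont, A.~Doucet, and Y.~W. Teh.
Augmented neural ODEs.
\emph{Advances in Neural Information Processing Systems}, 32, 2019.

\bibitem{Hale}
J.~K. Hale and S.~M. Verduyn~Lunel.
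\emph{Introduction to Functional Differential Equations}.
Springer, 1993.

\bibitem{Hanin}
B.~Hanin and M.~Sellke.
Approximating continuous functions by ReLU nets of minimal width.
arXiv:1710.11278, 2017.

\bibitem{Hartman}
P.~Hartman.
\emph{Ordinary Differential Equations}.
SIAM, 2nd edition, 2002.

\bibitem{Jarnik}
J.~Jarn\'{\i}k and J.~Kurzweil.
Ryabov's special solutions of functional differential equations.
\emph{Bollettino dell'Unione Matematica Italiana (4)}, 11(suppl.\ fasc.\ 3):198--208, 1975.

\bibitem{Johnson}
J.~Johnson.
Deep, skinny neural networks are not universal approximators.
\emph{International Conference on Learning Representations}, 2019.

\bibitem{KKMorse}
C.~Kuehn and S.-V. Kuntz.
Analysis of the geometric structure of neural networks and neural ODEs via Morse functions.
arXiv:2405.09351, 2024.

\bibitem{KK}
C.~Kuehn and S.-V. Kuntz.
The influence of the memory capacity of neural DDEs on the universal approximation property.
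arXiv:2505.07244, 2025. Numbering refers to the version dated November 26, 2026.

\bibitem{KKW}
C.~Kuehn, S.-V. Kuntz, and T.~W\"ohrer.
Universal approximation constraints of narrow ResNets: The tunnel effect.
arXiv:2603.28591, 2026.

\bibitem{Ladas}
G.~Ladas.
Sharp conditions for oscillations caused by delays.
\emph{Applicable Analysis}, 9:93--98, 1979.

\bibitem{McShane}
E.~J. McShane.
Extension of range of functions.
\emph{Bulletin of the American Mathematical Society}, 40:837--842, 1934.

\bibitem{Smith}
H.~L. Smith and H.~R. Thieme.
Monotone semiflows in scalar non-quasi-monotone functional differential equations.
\emph{Journal of Mathematical Analysis and Applications}, 150:289--306, 1990.

\bibitem{Zhu}
Q.~Zhu, Y.~Guo, and W.~Lin.
Neural delay differential equations.
\emph{International Conference on Learning Representations}, 2021.

\end{thebibliography}

\end{document}
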